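# Limits of Approximation for Distributionally Robust Asset Allocation with a Fixed Number of Markov States

Claude

*Autonomous unpublished manuscript*

**Abstract** Silva, Valladão and Homem-de-Mello study dynamic asset allocation with proportional transaction costs, one-period risk constraints and total variation ambiguity over the transitions of a Markov chain. Their method encloses the optimal value between two deterministic bounds. We determine how well such bounds can perform when the number $N$ of assets grows and the chain stays fixed. Fix a rational cost rate $c\in(0,1/5]$, risk tolerance $\gamma\in[c,1]$, radius $\Delta\in(0,1]$ and $\varepsilon\in(0,1)$. Take any nominal chain on 20 states that moves to one given state with probability at least $1-\Delta$. For time-homogeneous markets with 21 possible return vectors, approximating the $T$-period value within a factor $\exp(T^{1-\varepsilon})$ is PSPACE-hard. With no complexity assumption, this accuracy can require $2^{\Omega(N)}$ cuts for the upper bound and $2^{\Omega(N)}$ trial points for the lower bound, however they are chosen. The hardness exponent is best possible for $\gamma>c$, where a factor $\exp(O(T/\log T))$ is attainable in polynomial time. For $\gamma=1$, the same markets can be solved exactly in polynomial time once the ambiguity is removed.

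**Keywords** Distributionally robust dynamic optimization · Transaction costs · Stochastic Dual Dynamic Programming · Hardness of approximation

## 1 Introduction

Regime-switching models describe asset returns through a small Markov chain whose transition probabilities are estimated from data. To protect decisions against estimation errors, Silva, Valladão and Homem-de-Mello [16] let each row of the transition matrix vary in a total variation ball. They apply this idea to the risk-constrained portfolio model of [18] and solve it by Stochastic Dual Dynamic Programming (SDDP) [13]. Cuts give an upper bound on the optimal value. A lower bound comes from an inner approximation, in the spirit of [14], that uses the positive homogeneity of the portfolio problem.

Because the chain is small, ambiguity adds only a few variables and constraints to each stage problem. We ask whether the whole problem inherits this economy. Could better trial points, or a different algorithm, give useful bounds with effort polynomial in the number of assets and the horizon? The answer is negative, even for very coarse bounds.

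Earlier complexity results do not settle the question. Hardness for general stochastic programs [4, 5] uses many independent random parameters and freely designed constraints. Finite robust Markov decision processes are tractable under rectangular ambiguity of the present kind [7], and the hardness results of [12, 19] concern non-rectangular sets. Growth rates of products of two matrices are hard to approximate [17], but returns act on a portfolio by diagonal matrices, which commute. For SDDP, the iteration bounds of [10, 11, 20] are exponential in the state dimension $d$. The closest lower bound we know is that of Zhang and Sun [20]. It grows like $(T/\delta)^{d/2-1}$ for additive accuracy $\delta$ on a specially designed convex problem.

Our setting leaves little room for an encoding. The constraints are prescribed, the chain has constant size, and the same 21 return vectors are used in every period. Only polynomially many price vectors can therefore occur. We store information in the past minima of prices, which matter because of the bid-ask spread. To address individual assets, we make a counter oscillate with growing amplitude. The number of steps then grows quadratically, so each asset can be given its own date for a trough and its own date for a peak.

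Under the parameter restrictions in the abstract (Assumption 1), our contributions are as follows:

(i) It is PSPACE-hard to distinguish markets where one unit of cash is worth at most $1/(1-c)$ from markets where it is worth at least $\exp(T^{1-\varepsilon})$ (Theorem 8).

(ii) On a family of markets of the first kind, the upper bound stays at or above $\exp(T^{1-\varepsilon})$ until $2^{\Omega(N)}$ cuts are used (Theorem 9).

(iii) On a family of the second kind, the lower bound of [16, Proposition 8] stays at or below $1/(1-c)$ until $2^{\Omega(N)}$ trial points are used (Theorem 10).

(iv) For $\gamma>c$ and a fixed number of return vectors, a factor $\exp(O(T/\log T))$ is attainable in polynomial time (Proposition 2).

## 2 The robust asset allocation model

### 2.1 Dynamic programming equations

We use the model of [16, Sections 2.3 and 5.2]. Asset $0$ is cash, with gross return $1$, and there are $N$ risky assets. Each state $k\in\mathcal K$ has a finitely supported law for the gross return vector $\boldsymbol\xi\ge0$. This law does not depend on time, and $\mathbb E_k$ denotes its expectation. Given nominal transition probabilities $\hat{\mathbf p}_j$, let $\mathcal P_j$ be the set of probability vectors $\mathbf p$ with $\frac12\|\mathbf p-\hat{\mathbf p}_j\|_1\le\Delta$.

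From holdings $\mathbf h\ge0$, the investor can reach the set $\mathcal X(\mathbf h)$ of allocations $\mathbf x\ge0$ such that, for some $\mathbf b,\mathbf d\ge0$,
$$x_i=h_i+b_i-d_i\quad(i\ge1),\qquad x_0=h_0-(1+c)\mathbf 1^\top\mathbf b+(1-c)\mathbf 1^\top\mathbf d. \tag{1}$$
In state $j$ the allocation must also satisfy the robust CV@R constraint
$$\max_{w\in\mathbb R}\Big\{w-\frac1\alpha\sum_kp(k)\,\mathbb E_k\big[(w-\boldsymbol\xi^\top\mathbf x)_+\big]\Big\}\ge(1-\gamma)\mathbf 1^\top\mathbf h\qquad\forall\,\mathbf p\in\mathcal P_j. \tag{2}$$
We always take $c\le\gamma\le1$, so selling everything is feasible. For $\gamma=1$ the constraint is void.

For a family $f=(f^k)_{k\in\mathcal K}$ of functions, define
$$(\Gamma f)^j(\mathbf h)=\max_{\mathbf x\in\mathcal X(\mathbf h)\text{ satisfying (2)}}\ \min_{\mathbf p\in\mathcal P_j}\ \sum_kp(k)f^k(\mathbf x).$$
With $\circ$ denoting the componentwise product, the expected value functions are
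$$\mathcal Q_t^k(\mathbf x)=\mathbb E_k\big[(\Gamma\mathcal Q_{t+1})^k(\boldsymbol\xi\circ\mathbf x)\big],\qquad t=1,\dots,T. \tag{3}$$
Here $(\Gamma\mathcal Q_{T+1})^k(\mathbf h)$ means the terminal wealth $\mathbf 1^\top\mathbf h$, and we use the same convention for approximations of $\mathcal Q$. The value of one unit of cash is $Q_0=(\Gamma\mathcal Q_1)^{j_0}(\mathbf e_0)$, where the initial state $j_0$ is arbitrary. We write $W_t$ for the wealth before trading at time $t$. All data are rational, and $T$ is given in unary.

Sections 3–5 use the following assumption.

**Assumption 1.** *The rational numbers $c\in(0,1/5]$, $\gamma\in[c,1]$, $\alpha\in(0,1]$, $\Delta\in(0,1]$ and $\varepsilon\in(0,1)$ are fixed. The state space is $\mathcal K=\{0,\dots,19\}$, and $\hat p_j(0)\ge1-\Delta$ for all $j$.*

For example, every row may equal $(1-\Delta,\Delta/19,\dots,\Delta/19)$. The nominal returns are then independent and identically distributed.

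### 2.2 What can be computed in polynomial time

Two positive facts set the scale for our lower bounds. The first is the familiar linearity of the risk-neutral problem.

**Proposition 2.** *(a) If $\Delta=0$ and $\gamma=1$, then $Q_0$ can be computed exactly in polynomial time.*

*(b) Let $\gamma>c$ and $\kappa=(\gamma-c)/(\gamma+c)$, and let $S$ be the total number of return scenarios over all states. For every integer $\ell\ge1$, a number $\widetilde Q$ with $Q_0\le\widetilde Q\le(2/\kappa)^{\lceil T/\ell\rceil}Q_0$ can be computed in time polynomial in $S^\ell$ and the input size.*

*Proof.* (a) Suppose that $\sum_k\hat p_j(k)f^k(\mathbf x)=\mathbf a^\top\mathbf x$ with $\mathbf a\ge0$. Then $(\Gamma f)^j(\mathbf h)=\mathbf z^\top\mathbf h$, where
$$z_0=\max\Big\{a_0,\ \max_{i\ge1}\frac{a_i}{1+c}\Big\},\qquad z_i=\max\{a_i,(1-c)z_0\}.$$
So (3) is a recursion on linear functions. Their common denominator is multiplied by a fixed integer at each stage, which keeps the bit length polynomial.

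(b) Run recursion (3) with one change. Whenever $t\in\{0,\dots,T-1\}$ is a multiple of $\ell$, replace each function $V=(\Gamma\mathcal Q_{t+1})^j$ by $U\,\mathbf 1^\top\mathbf h$. Here $U$ is the smallest power of two that bounds $V$ on the unit simplex. Finding $U$ requires one linear program on the scenario tree of the next $\ell$ periods, because the inner minima and (2) can be dualized as in [16, Section 3.1]. The numbers $U$ have polynomial bit length.

All functions in this recursion are nonnegative, concave and positively homogeneous. They are therefore superadditive and nondecreasing. Take $\mathbf h,\mathbf g$ in the unit simplex, and let $\mathbf x$ be optimal at $\mathbf g$. Starting from $\mathbf h$, sell everything, buy $\kappa\mathbf g$, and trade it to $\kappa\mathbf x$. This gives $\kappa\mathbf x+s\mathbf e_0\in\mathcal X(\mathbf h)$ with $s\ge1-c-(1+c)\kappa\ge0$. For this allocation, the left side of (2) is at least $\kappa(1-\gamma)+s\ge1-\gamma$. Hence $V(\mathbf h)\ge\kappa V(\mathbf g)$.

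Each replacement thus raises $V$ by a factor between $1$ and $2/\kappa$. The claim follows because $\Gamma$ is monotone and commutes with multiplication by positive constants. □

For fixed $S$, $c$ and $\gamma>c$, the choice $\ell=\lceil\log_2T\rceil$ gives the factor $\exp(O(T/\log T))$ in polynomial time.

## 3 A market with twenty states

Put
$$\lambda=\frac{1+c}{1-c}\le\frac32,\qquad\theta=\log\lambda.$$
Buying an asset and selling it later breaks even exactly when its price has been multiplied by $\lambda$.

Let $\Phi$ be a conjunction of $q\ge2$ clauses over the variables $y_1,\dots,y_m$, where $m=2q$. Each clause has three literals, with repetitions allowed. In the *game of $\Phi$* the variables are set in order. A player chooses those with odd index, and fair coins, which the player sees, set those with even index. The player wins if $\Phi$ is satisfied.

We build a market in which the adversary who selects the transition probabilities must keep winning this game in order to prevent growth. The horizon is
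$$T=q^{\lceil16/\varepsilon\rceil}.$$

### 3.1 Letters and rounds

Consider a directed graph with twelve vertices. There are four *hubs* $u_0,u_1,v_0,v_1$, four *write vertices* $A_0,A_1,B_0,B_1$, and four *read vertices* $C,D_1,D_2,D_3$. The 18 arcs are
$$u_0\to A_b\to u_1\to B_b\to u_0\quad(b=0,1),\qquad v_0\to C\to v_1\to D_l\to v_0\quad(l=1,2,3),$$
$$\top:\ u_0\to v_0,\qquad\bot:\ v_0\to u_0.$$
A *letter* is one of these arcs or one of two *free letters*, $+$ and $-$.

State $0$ emits no letter. One state, the *coin state*, emits $u_1\to B_0$ or $u_1\to B_1$ with probability $1/2$ each. Each of the other 18 letters has a state of its own. Returns will depend only on the letter emitted, or on the absence of one. This gives 20 states and 21 return vectors.

A *round* is a word of the following form. Its arcs form a walk from $u_0$ that goes $q$ times around the first cycle, takes $\top$, goes $q$ times around the second cycle, and ends with $\bot$. Number the visits to write vertices $1,\dots,m$, and the visits to read vertices $m,\dots,1$, in order of occurrence. Between two consecutive visits numbered $\tau$ and $\tau+1$, in either order, exactly $2\tau+1$ free letters occur at the hub. They are all $+$ if the next visit has an even number, and all $-$ otherwise. There are no other free letters.

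A round has $4m+2$ arcs and $2(m^2-1)$ free letters, so its length is
$$L=2m^2+4m.$$
If $\omega\bot$ is a round, we call the reversal of $\omega$, followed by $\bot$, a *mirror round*.

A round records a play of the game. Write visit $i$ sets $y_i=b$ if it is at $A_b$ or $B_b$. Read visit $2j-1$ names literal $l$ of clause $j$ if it is at $D_l$. A *conflict* occurs when a named literal is false. Thus the assignment of a conflict-free round satisfies $\Phi$.

### 3.2 Guards

We enforce the shape of a round through bounded counters, an idea familiar from safe Petri nets [2]. Here only the range of a counter can be bounded, and its initial value is unknown.

A *guard* is an integer-valued function $Y$ on letters, extended additively to words, together with a *width* $H$. A word *violates* the guard if it contains a block of consecutive letters on which $|Y|>H$.

We use three counters:

- The vector $\chi$ is indexed by the vertices. An arc adds $1$ at its head and $-1$ at its tail. For a vertex set $E$, write $\chi(E)$ for the sum of its entries over $E$.
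- The counter $\tau$ gains $1$ on each arc entering a write vertex, and loses $1$ on each arc leaving a read vertex.
- The counter $\eta$ gains $1$ on $+$ and loses $1$ on $-$.

Start a round with $\chi$ equal to the indicator of $u_0$, with $\tau=0$ and with $\eta=-1$. Then $\chi$ always indicates the current vertex, and $|\tau|,|\eta|\le m$. At each visit, $\tau$ is the number of the visit and $\eta=(-1)^\tau\tau$. All three counters end the round at their initial values.

Write $A=\{A_0,A_1\}$, $B=\{B_0,B_1\}$, $D=\{D_1,D_2,D_3\}$ and $Z=4m+3$. There are 86 guards.

(G1) For each of the 78 sets $E$ of one or two vertices, take $\chi(E)$ with width $1$.

(G2) Three guards count, respectively, the letters other than $\bot$, the arcs entering a write vertex, and the arcs leaving a read vertex. Their widths are $L-1$, $m$ and $m$. In each of them, $\bot$ contributes minus the width.

(G3) Take $f+Z(\chi(E)-\chi(E'))$, with width $2Z+h$, for the five tuples
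$$(f,E,E',h)=(\pm(\tau-\eta),B,\{C\},0),\quad(\pm(\tau+\eta),A,D,0),\quad(\eta,A,B,-3).$$

Since $m\ge4$, every width is at most $L-1$.

**Lemma 3.** *(a) Along all sequences of rounds, the running total of each guard stays in a fixed interval of length $H$. In particular, $|Y|\le H$ on every letter.*

*(b) If $\omega$ has $L$ letters and $\bot\omega$ violates no guard, then $\omega$ is a round or a mirror round.*

*Proof.* (a) This is clear for (G1) and (G2). For (G3), the value of $f$ at any visit to $E$ exceeds its value at any visit to $E'$ by at most $h$. For such a pair of positions, the guard differs by at most $2Z+h$. For any other pair it differs by at most $Z+4m=2Z-3$, because $|f|\le2m$. Finally, every letter occurs in some round.

(b) By (G2), $\omega=\omega'\bot$ with no $\bot$ in $\omega'$. Moreover, $\omega'$ has exactly $m$ arcs entering write vertices and $m$ arcs leaving read vertices.

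Consider the running totals of $\chi$ along $\bot\omega$, starting from $0$. Their entries sum to zero. By (G1), any two distinct totals differ by a vector $\mathbf e_v-\mathbf e_u$. In particular, every nonzero total has this form. Two such vectors $\mathbf e_v-\mathbf e_u$ and $\mathbf e_{v'}-\mathbf e_{u'}$ can differ by a third only if $u=u'$ or $v=v'$. Pairwise intersecting edges of a bipartite graph share an endpoint. Hence all the nonzero totals have the same $u$, or all have the same $v$.

In the first case the arcs of $\bot\omega'\bot$ form a directed walk. In the second case they do so when read backwards. Reversing a word does not affect violations, so it suffices to show that $\omega$ is a round in the first case.

The arc counts show that the walk is that of a round. Normalize the counters after the first $\bot$ as above. By (G3), $\tau-\eta$ has the same value at every position in $B$ and every position at $C$. Likewise, $\tau+\eta$ is constant on $A\cup D$. Thus $\eta=\tau+\beta$ during even visits and $\eta=-\tau+\beta'$ during odd visits, for some constants $\beta,\beta'$. The last guard, applied to write visits $1$ and $2$, gives $\beta'\le\beta$.

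Between consecutive visits numbered $\tau$ and $\tau+1$ there are therefore at least $2\tau+1$ free letters of the required sign. These lower bounds add up to $2(m^2-1)$, which is the total number of free letters in $\omega$. All of them hold with equality, and $\omega$ is a round. □

### 3.3 Assets

The market has $N=3q+173$ risky assets of three kinds. The *price* of an asset is the product of its returns so far.

The *pace asset* returns $1+\Delta c^2$ in state $0$ and $1-(1-\Delta)c^2$ in all other states. It rewards the investor when letters are rare. Every other asset returns $1$ in state $0$.

For each guard $(Y,H)$, choose a rational $\rho$ of polynomial bit length with
$$\frac{\theta}{H+1/2}\le\log\rho\le\frac\theta H. \tag{4}$$
Its two *guard assets* return $\rho^{Y}$ and $\rho^{-Y}$ on each letter.

There is one *literal asset* for each literal $l$ of each clause $j$. Let $y_i$ be the variable of this literal, and let $\sigma$ be the vertex at which write visit $i$ makes the literal false. Put $i'=2j-1$, $\sigma'=D_l$ and
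$$r=1+\frac c{m^2+2},\qquad\text{so that}\quad r^{m^2+2}\le e^c\le\lambda.$$
The returns of the asset are as follows.

| Letter | Return |
|---|---|
| $+$ or $-$ | $r$ |
| arc entering a write vertex | $r^{-2i}$ |
| arc leaving a read vertex | $r^{-2i'}$ |
| $\top$ | $\lambda\,r^{-1-(m-i)^2-(m-i')^2}$ |
| $\bot$ | $1/\lambda$ |
| any other arc | $1$ |

In addition, the return is divided by $r$ on the arcs entering $\sigma$ or leaving $\sigma'$. It is multiplied by $r$ on the arcs leaving $\sigma$ or entering $\sigma'$.

All returns in the market lie in $[1/\lambda,\lambda]$, and the market can be written down in time polynomial in $q$. The 21 return vectors are distinct, so returns reveal both the letter and the state.

Within a round, a literal asset becomes *armed* at write visit $i$ if that visit is at $\sigma$. Let $F_*$ be $r^{-i^2-1}$ times its price at the start of the round. Its *floor* $F$ is $F_*$ while it is not armed, and $F_*/r$ once it is armed. The final $\bot$ starts a new round, with a new floor and the asset not armed.

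**Lemma 4.** *Along a sequence of rounds, each literal asset has the following properties.*

*(a) At the moment it becomes armed, its price is $F$. At read visit $i'$ of that round, its price is $\lambda rF$ if the visit is at $\sigma'$, which is a conflict, and $\lambda F$ otherwise.*

*(b) Except at such a conflict, its price lies in $[F,\lambda F]$.*

*(c) Its floor never increases.*

*Proof.* Let $[\cdot]$ denote an indicator. Exactly $\tau^2-1$ free letters precede write visit $\tau$, and exactly $m^2-\tau^2$ lie between $\top$ and read visit $\tau$. The price divided by $F_*$ is therefore
$$r^{(\tau-i)^2-[\text{at }\sigma]}\ \text{ at write visit }\tau,\qquad\lambda\,r^{-1-(\tau-i')^2+[\text{at }\sigma']}\ \text{ at read visit }\tau. \tag{5}$$
At the hubs, this ratio lies in $[1,r^{m^2+1}]$ before $\top$ and in $[\lambda r^{-m^2-2},\lambda/r]$ after $\top$. Since $r^{m^2+2}\le\lambda$, the ratio always lies in $[1,\lambda/r]$, with two exceptions. It equals $1/r$ if write visit $i$ is at $\sigma$, and it equals $\lambda$ if read visit $i'$ is at $\sigma'$. This proves (a) and (b).

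After $\bot$ the price is at most the old floor, and the new floor is below this price. This proves (c). □

By Lemma 3(a) and (4), each guard asset has a constant floor $F$ such that its price stays in $[F,\lambda F]$ along all sequences of rounds.

## 4 The value of the market

### 4.1 Conflict-free rounds prevent growth

We use shadow prices inside the bid-ask spread, as in [9]. Given prices and floors, define the vector $\mathbf z$ by
$$z_a=(1+c)\frac{\text{floor of }a}{\text{price of }a}$$
for guard and literal assets $a$, and by $z_a=1$ for cash and the pace asset. If every price lies in $[F,\lambda F]$, then all entries of $\mathbf z$ lie in $[1-c,1+c]$.

**Lemma 5.** *Let $k\ne0$, and let $\mathbf p$ put mass $1-\Delta$ on state $0$ and mass $\Delta$ on state $k$. Then $\mathbf p\in\mathcal P_j$ for all $j$. Suppose that every price lies in $[F,\lambda F]$, and that no floor increases in the next period under either state. Let $\mathbf z'$ be the value of $\mathbf z$ after that period. Then, for all $\mathbf x\in\mathcal X(\mathbf h)$,*
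$$(1-\Delta)\,\mathbb E_0\big[\mathbf z'^\top(\boldsymbol\xi\circ\mathbf x)\big]+\Delta\,\mathbb E_k\big[\mathbf z'^\top(\boldsymbol\xi\circ\mathbf x)\big]\le\mathbf z^\top\mathbf h.$$

*Proof.* The vector $\mathbf p$ can exceed $\hat{\mathbf p}_j$ only at $k$, and there by at most $\Delta$. So $\mathbf p\in\mathcal P_j$. The pace asset has mean return $1$ under $\mathbf p$, and every other asset satisfies $z'_a\xi_a\le z_a$. The left side is thus at most $\mathbf z^\top\mathbf x$. Finally, (1) and $1-c\le z_a\le1+c$ give $\mathbf z^\top\mathbf x\le\mathbf z^\top\mathbf h$. □

**Proposition 6.** *If the game of $\Phi$ can be won with probability one, then $Q_0\le1/(1-c)$.*

*Proof.* Consider the sequences of rounds in which the odd variables follow a winning strategy and every read visit names a true literal. They have no conflicts, whatever the coins show. Let $\mathcal Z$ be the set of vectors $\mathbf z$ arising along them. We prove by backward induction on $t$ that
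$$(\Gamma\mathcal Q_{t+1})^j(\mathbf h)\le\frac{\mathbf z^\top\mathbf h}{1-c}\qquad\text{for all }\mathbf z\in\mathcal Z,\ j\in\mathcal K,\ \mathbf h\ge0. \tag{6}$$
For $t=T$ this holds because $\mathbf z\ge(1-c)\mathbf 1$.

Assume (6) at $t$. Take $\mathbf z\in\mathcal Z$, and let $k$ be the state that emits the next letter of a sequence in which $\mathbf z$ arises. After state $0$ or state $k$, the new vector $\mathbf z'$ is again in $\mathcal Z$. Hence
$$\mathcal Q_t^{k'}(\mathbf x)\le\frac{\mathbb E_{k'}[\mathbf z'^\top(\boldsymbol\xi\circ\mathbf x)]}{1-c}\qquad\text{for }k'\in\{0,k\}\text{ and all }\mathbf x\ge0. \tag{7}$$
Lemmas 4 and 5 now give (6) at $t-1$. To finish, take $t=0$ and $\mathbf h=\mathbf e_0$. □

### 4.2 A policy that profits from failures

An *adversary* is any rule for selecting the next state from the past, possibly using randomization and private memory. When the coin state is selected, its letter is drawn independently of the past. Call an adversary *fallible* if it has the following property: whenever $\bot$ occurs, the conditional probability that it is followed by a complete conflict-free round is at most $1/2$.

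**Proposition 7.** *There is a constant $q_0=q_0(c,\Delta,\varepsilon)$ such that, for every $\Phi$ with $q\ge q_0$, some policy has both of the following properties.*

*(a) $W_{t+1}\ge(1-c)W_t$ for every history and every next return vector. In particular, the policy satisfies (2).*

*(b) $\mathbb E[W_T]\ge\exp(T^{1-\varepsilon})$ against every fallible adversary.*

*Proof.* Divide the initial cash equally among $\nu=3q+87$ self-financing accounts. There is one for the pace asset, one for each guard, and one for each literal asset. We check (a) for each account separately. We also define, for each account, a random variable $X$ such that its terminal wealth is at least $e^X/(\nu(1+c))$. Let $M$ be the number of letters emitted by time $T$.

*The pace account* buys its asset and holds it. Each return is at least $1-c^2$, and $(1-c^2)/(1+c)=1-c$. So (a) holds, including in the period of purchase. Let $X$ be the logarithm of the terminal price. Then
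$$X\ge(T-M)\frac{\Delta c^2}2-2c^2M\ge\frac{c^2}2(\Delta T-5M). \tag{8}$$

*A guard account* starts by buying equal amounts of its two assets. It profits from rebalancing, as in [3], using the trade that is familiar from constant-product markets with fees [1]. For holdings $(a,b)$, put $G=\sqrt{ab}$ and $u=\frac12\log(a/b)$. A letter leaves $G$ unchanged and adds $Y\log\rho\in[-\theta,\theta]$ to $u$.

Whenever $|u|=\theta/2+s$ with $s>0$, the account trades back to $|u|=\theta/2$. Call $s$ the *overshoot*. If $u>0$, the trade preserves $a+\lambda b$ and ends with $a=\lambda b$. The new product of the holdings is then
$$\frac{(a+\lambda b)^2}{4\lambda}=ab\cosh^2s.$$
The case $u<0$ is symmetric. So each trade multiplies $G$ by $\cosh s$.

Before trading, the account is worth $2G\cosh u$ with $|u|\le3\theta/2$. One period later it is worth at least $2G$. The ratio is at least $1-9\theta^2/8\ge1-c$, because $\theta\le2c/(1-c^2)$ and $c\le1/5$. In the first period the ratio is at least $1/(1+c)$. This proves (a).

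Let $X=\log(G_T/G_0)$, where $G_T$ includes a fictitious trade at time $T$. Such a trade could only reduce wealth, so $X$ has the required property.

Call a letter *loud* if it causes an overshoot of at least $\theta/(4L^2)$ in some guard account. Let $J$ be the number of loud letters. With $g_1=\log\cosh(\theta/(4L^2))$, we have
$$\sum_{\text{guard accounts}}X\ge g_1J. \tag{9}$$
By (4), a block on which $|Y|\ge H+1$ contributes at least $\theta+\theta/(2L)$ to $u$ in absolute value. After each trade, $u$ lies in an interval of length $\theta$. The overshoots in the block therefore total at least $\theta/(2L)$. Consequently,
$$\text{any block of at most $2L$ letters that violates a guard contains a loud letter.} \tag{10}$$

*A literal account* normally holds cash. After each $\bot$, it watches the letters for as long as they form the beginning of a round. If its asset becomes armed during this time, it spends $1/12$ of its cash on the asset. It sells at read visit $i'$, or earlier if a letter departs from the form of a round.

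By Lemma 4, the price while the position is open is at most $\lambda^2r\le\lambda^3$ times the purchase price. Relative to the account's wealth before the purchase, the position is thus worth at most $\lambda^3/12<0.3$, while $11/12$ remains in cash. In one period, trading costs and returns remove at most a fraction $c+(1-1/\lambda)\le3c$ of the position. Since $0.9c<11c/12$, property (a) holds.

By Lemma 4(a), a sale at read visit $i'$ exactly recovers the outlay if there is no conflict. If there is a conflict, it multiplies the account by $1+(r-1)/12$. Any other outcome, including a position still open at time $T$, multiplies the account by at least $11/12>1/e$.

Consider the $\bot$ that precedes such another outcome. If $L$ more letters follow it, they do not form a round. They do not form a mirror round either, because they begin with an arc $u_0\to A_b$. By Lemma 3(b) and (10), one of these $L+1$ letters is loud. Hence each account has at most $(L+1)J+L\le2L(J+1)$ such outcomes.

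Let $X$ be the logarithm of the account's growth factor. Let $R$ be the number of complete rounds that follow a $\bot$ and contain a conflict. With $g_2=\log(1+(r-1)/12)$, we obtain
$$\sum_{\text{literal accounts}}X\ge g_2R-6qL(J+1). \tag{11}$$

*Frequency of failures.* Cut the sequence of letters into consecutive windows of length $2L$. The first window starts at time $0$, and each later one starts when its predecessor is complete. Call a window *idle* if it is complete by time $T$, has no loud letter, and contains none of the rounds counted by $R$.

By (10), an idle window violates no guard. By (G2), one of its first $L$ letters is $\bot$. By Lemma 3(b), the first $\bot$ is followed by a conflict-free round or by a mirror round.

For a fallible adversary, the first event has conditional probability at most $1/2$. In a mirror round, each of the $q$ coin letters $u_1\to B_b$ comes immediately after the arc $B_b\to u_0$ with the same $b$. So the second event has conditional probability at most $2^{-q}\le1/4$.

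Given the past, each window that starts is thus not idle with probability at least $1/4$. At least $M/(2L)$ windows start, and at most $J+R+1$ of them are not idle. Therefore
$$\mathbb E[M]\le8L\,\mathbb E[J+R+1]. \tag{12}$$

*Conclusion.* Put $\Lambda=\max\{1,\log(\nu(1+c)\mathbb E[W_T])\}$. By Jensen's inequality, $\mathbb E[X]\le\Lambda$ for every account. Also $L=O(q^2)$, $1/g_1=O(q^8)$ and $1/g_2=O(q^2)$. Applying (9), (11), (12) and (8) in this order gives
$$\mathbb E[J]=O(q^8)\Lambda,\qquad\mathbb E[R]=O(q^{13})\Lambda,\qquad\mathbb E[M]=O(q^{15})\Lambda,\qquad T=O(q^{15})\Lambda.$$
The constants depend only on $c$ and $\Delta$. Since $T^\varepsilon\ge q^{16}$, it follows that $\Lambda=\Omega(q\,T^{1-\varepsilon})$. For large $q$ this exceeds $T^{1-\varepsilon}+\log(\nu(1+c))$, which proves (b). □

### 4.3 Hardness of approximation

We use Shamir's theorem [15] in the following form. Every language in PSPACE has a polynomial-time public-coin interactive proof in which members are accepted with probability one, and non-members are accepted with probability at most $1/2$ for every prover.

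Encode the verifier's final computation by clauses of three literals, and let the prover set the auxiliary variables last. Pad with unused variables and repeated clauses. It is then PSPACE-hard to distinguish formulas whose game can be won with probability one from formulas whose game cannot be won with probability above $1/2$. Further padding ensures $q\ge q_0$.

**Theorem 8.** *Under Assumption 1, it is PSPACE-hard to distinguish*
$$Q_0\le\frac1{1-c}\qquad\text{from}\qquad Q_0\ge\exp(T^{1-\varepsilon}),$$
*even for time-homogeneous markets with 21 return vectors whose entries lie in $[1/\lambda,\lambda]$. Approximating $Q_0$ within a factor $\exp(T^{1-\varepsilon})$ on these markets is also PSPACE-hard.*

*Proof.* If the game can be won with probability one, apply Proposition 6.

Suppose that it cannot be won with probability above $1/2$. The behavior of any adversary after a $\bot$ defines a randomized strategy for the game, and a conflict-free round is a win. So every adversary is fallible.

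Run the policy of Proposition 7. Let the adversary choose, at each time $t$, the vector $\mathbf p\in\mathcal P_j$ that minimizes $\sum_kp(k)\mathcal Q^k_{t+1}(\mathbf x_t)$. The policy is feasible, so $(\Gamma\mathcal Q_{t+1})^{j}(\mathbf h)$, evaluated at the current state and holdings, is a supermartingale. Hence $Q_0\ge\mathbb E[W_T]\ge\exp(T^{1-\varepsilon})$.

The last assertion follows by applying the first with $\varepsilon/2$ in place of $\varepsilon$. □

The theorem includes $\gamma=1$. In that case Proposition 2(a) solves the same markets at $\Delta=0$, so the ambiguity is what makes them hard.

## 5 The size of deterministic bounds

The next two results need no complexity assumption. They bound the size of the approximations themselves, so they hold for every sampling scheme and every rule for selecting trial points.

### 5.1 Deterministic upper bound

A *cut system* assigns to each stage $t=1,\dots,T$ and each state $k$ a nonempty finite family of affine functions, whose minimum is denoted $\overline{\mathcal Q}^k_t$. Each member $\ell$ of this family must satisfy
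$$\ell(\mathbf x)\ge\mathbb E_k\big[(\Gamma\overline{\mathcal Q}_{t+1})^k(\boldsymbol\xi\circ\mathbf x)\big]\qquad\text{for }\mathbf x\ge0,\ \mathbf 1^\top\mathbf x\le\lambda^{t-1}. \tag{13}$$
The resulting upper bound is $(\Gamma\overline{\mathcal Q}_1)^{j_0}(\mathbf e_0)$. The cuts of [16, Section 3.2] form such a system after every iteration, because later cuts only lower the right side of (13). An initial constant bound, such as $\lambda^T$, may be included as a cut.

We read a cut system as an adversary with one memory state per cut. This adapts the correspondence between linear pieces and finite-state controllers for partially observed decision processes [6].

**Theorem 9.** *Under Assumption 1, for every $q\ge q_0$ there is a market of Section 3, with $N=3q+173$ and $T=q^{\lceil16/\varepsilon\rceil}$, such that $Q_0\le1/(1-c)$, but every cut system with at most $2^{q-1}$ cuts in total gives an upper bound of at least $\exp(T^{1-\varepsilon})$.*

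*Proof.* Let clause $j$ of $\Phi$ be $y_{2j}\vee\neg y_{2j}\vee\neg y_{2j}$. The game is always won, so $Q_0\le1/(1-c)$ by Proposition 6. However, the read visits of a conflict-free round determine all $q$ of its coins.

Fix a cut $\ell$ of stage $t<T$ and state $k$. Let $\boldsymbol\xi^s$ range over the one or two equally likely return vectors of that state. Let $\mathcal C$ be the polytope of tuples $(\mathbf x,(\mathbf x^s)_s)$ such that $\mathbf x$ is as in (13), $\mathbf x^s\in\mathcal X(\boldsymbol\xi^s\circ\mathbf x)$, and
$$\boldsymbol\xi^\top\mathbf x^s\ge(1-c)(\boldsymbol\xi^s)^\top\mathbf x\qquad\text{for all 21 return vectors }\boldsymbol\xi.$$
These allocations satisfy (2). Let $\mathcal M$ be the polytope of tuples $(\mu^s)_s$ of probability distributions on the cuts of stage $t+1$ whose marginals on states lie in $\mathcal P_k$. Then (13) gives
$$\max_{\mathcal C}\ \min_{\mathcal M}\ \Big\{\mathbb E_s\sum_{\ell'}\mu^s(\ell')\,\ell'(\mathbf x^s)-\ell(\mathbf x)\Big\}\le0.$$
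The expression is affine in each of its two arguments. By the minimax theorem, one tuple $(\mu^s_\ell)_s$ makes it nonpositive on all of $\mathcal C$.

Run the policy of Proposition 7 against the following adversary. At time $t$ it holds a cut $\ell_t$ of stage $t$ and selects the state of that cut. On seeing scenario $s$, it draws $\ell_{t+1}$ from $\mu^s_{\ell_t}$. It draws $\ell_1$ from a distribution with marginal in $\mathcal P_{j_0}$ that minimizes $\mathbb E[\ell_1(\mathbf x_0)]$.

By Proposition 7(a), the policy's decisions always form a tuple in $\mathcal C$. So $\ell_t(\mathbf x_{t-1})$ is a supermartingale, and
$$(\Gamma\overline{\mathcal Q}_1)^{j_0}(\mathbf e_0)\ge\mathbb E[\ell_1(\mathbf x_0)]\ge\mathbb E[\ell_T(\mathbf x_{T-1})]\ge\mathbb E[W_T].$$

It remains to show that this adversary is fallible. Condition on the past up to a letter $\bot$. Each coin vector $\mathbf y\in\{0,1\}^q$ occurs in the next round with probability at most $2^{-q}$. The cut held when $\top$ is emitted determines the law of all later letters. A conflict-free round therefore has probability at most
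$$\sum_{\ell}\sum_{\mathbf y}2^{-q}\,\mathbb P(\text{the following read visits encode }\mathbf y\mid\ell)\le2^{q-1}\,2^{-q}=\frac12.$$
Proposition 7(b) completes the proof. □

### 5.2 Deterministic lower bound

An *inner system* has $\underline{\mathcal Q}_T=\mathcal Q_T$. For each $t<T$ and each state $k$, it has finitely many trial points $\hat{\mathbf x}^i\ge0$ with values
$$v_i\le\mathbb E_k\big[(\Gamma\underline{\mathcal Q}_{t+1})^k(\boldsymbol\xi\circ\hat{\mathbf x}^i)\big],$$
and it sets
$$\underline{\mathcal Q}^k_t(\mathbf x)=\max\Big\{\sum_i\mu_iv_i+(1-c)\,\mathbb E_k[\boldsymbol\xi]^\top\mathbf x'\ :\ \sum_i\mu_i\hat{\mathbf x}^i+\mathbf x'=\mathbf x,\ \ \boldsymbol\mu,\mathbf x'\ge0\Big\}. \tag{14}$$
The resulting lower bound is $(\Gamma\underline{\mathcal Q}_1)^{j_0}(\mathbf e_0)$. This is the construction of [16, Proposition 8] without the constraint that the weights sum to one. Dropping that constraint can only improve the bound, so our result covers the original as well.

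The counting step below is a version of Jeroslow's argument for the parity set [8].

**Theorem 10.** *Under Assumption 1, for every large $n$ there is a market of Section 3, with $N=\Theta(n)$ and $T$ polynomial in $n$, such that $Q_0\ge\exp(T^{1-\varepsilon})$, but every inner system with fewer than $2^{n-1}$ trial points in total gives a lower bound of at most $1/(1-c)$.*

*Proof.* The formula uses only variables of odd index, arranged in two consecutive blocks. The first block contains bits $\mathbf s\in\{0,1\}^n$ and their running parities. The second contains bits $\mathbf s'$ and their running parities. Using $O(n)$ clauses, require that the running parities are correct, that $\mathbf s$ is even, and that $\mathbf s'$ is odd. Add $2n$ *link clauses* stating that $\mathbf s=\mathbf s'$.

This formula is unsatisfiable, so $Q_0\ge\exp(T^{1-\varepsilon})$ by the proof of Theorem 8.

Call a literal asset a *link asset* if it belongs to a link clause and its variable is a bit of $\mathbf s$. The *switch* of a round is the first free letter after the last write visit of the first block. It is always the letter $+$, and we denote its return vector by $\boldsymbol\xi^*$. For a link asset $a$, let $z_a(\mathbf s)$ be its entry of $\mathbf z$ just after the switch. This entry depends only on whether $a$ is armed, and hence on a single bit of $\mathbf s$. For each trial point $\hat{\mathbf x}$, the function
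$$\psi_{\hat{\mathbf x}}(\mathbf s)=\sum_{a\text{ link}}z_a(\mathbf s)\,\xi^*_a\,\hat x_a$$
is therefore affine on $\{0,1\}^n$.

An affine function on the cube has at most one vertex at which it is strictly smaller than at all $n$ neighbors. There are $2^{n-1}$ even vertices. So there is an even $\mathbf s^*$ with the following property:
$$\text{for every trial point }\hat{\mathbf x},\text{ some neighbor }\mathbf s'\text{ of }\mathbf s^*\text{ has }\psi_{\hat{\mathbf x}}(\mathbf s')\le\psi_{\hat{\mathbf x}}(\mathbf s^*). \tag{15}$$

Consider sequences of rounds played as follows, with arbitrary coins:

- The first block is written as $\mathbf s^*$, with correct running parities.
- At the switch, any neighbor $\mathbf s'$ of $\mathbf s^*$ is selected. The link assets are armed or disarmed as if $\mathbf s'$ had been written, and their floors are *reset* accordingly.
- The second block is written as $\mathbf s'$, which is odd, with correct running parities.
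- The read visits name true literals, where the link clauses are evaluated as if both blocks were $\mathbf s'$.

No asset is named while it is armed in this modified sense. By the price formulas in the proof of Lemma 4, all prices stay in $[F,\lambda F]$. Floors can increase only at resets. Let $\mathcal Z$ be the set of vectors $\mathbf z$ arising along these sequences, taken after the reset in the case of a switch.

We repeat the induction of Proposition 6 with $\underline{\mathcal Q}$ in place of $\mathcal Q$. Assume (6) at $t$, and take $\mathbf z\in\mathcal Z$ with next state $k$. Let $\mathbf z'$ be the vector after the period and *before* any reset. Lemma 5 applies to this $\mathbf z'$, so it is enough to prove (7).

For $t=T$, inequality (7) follows from $\mathbf z'\ge(1-c)\mathbf 1$. For $t<T$, its right side is linear in $\mathbf x$ and is at least $(1-c)\mathbb E_{k'}[\boldsymbol\xi]^\top\mathbf x$ on $\mathbf x\ge0$. By (14), it suffices to show that this right side is at least $v$ at each trial point $\hat{\mathbf x}$ of stage $t$ and state $k'$, where $v$ is the value of that trial point.

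If the period does not emit the switch, then $\mathbf z'\in\mathcal Z$, and the induction hypothesis gives the claim. If it does emit the switch, choose $\mathbf s'$ for $\hat{\mathbf x}$ by (15). Let $\mathbf z''\in\mathcal Z$ be the vector after the corresponding reset. It differs from $\mathbf z'$ only on the link assets. The induction hypothesis and (15) give
$$(1-c)\,v\le\mathbf z''^\top(\boldsymbol\xi^*\circ\hat{\mathbf x})\le\mathbf z'^\top(\boldsymbol\xi^*\circ\hat{\mathbf x}).$$
This proves (7), and hence (6) at $t-1$. At $t=0$ we obtain $(\Gamma\underline{\mathcal Q}_1)^{j_0}(\mathbf e_0)\le1/(1-c)$. □

An iteration of the algorithm in [16] adds at most $20T$ cuts and $20T$ trial points. On either family it therefore needs $2^{\Omega(N)}$ iterations before the ratio of its bounds falls below $(1-c)\exp(T^{1-\varepsilon})$.

## 6 Conclusions

A Markov chain of fixed size keeps the robust stage problems small, but it does not keep the dynamic problem tractable. Under Assumption 1, no polynomial-time method approximates the value within $\exp(T^{1-\varepsilon})$ unless P = PSPACE. For $\gamma>c$ and a fixed number of return vectors, a simple block scheme attains $\exp(O(T/\log T))$. Both deterministic bounds of [16] can need exponential size, even with an ideal choice of cuts and trial points.

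These are worst-case statements about the value and its certificates. They do not show that a good policy is hard to find, and they are consistent with the fast convergence reported in [16] for five risky assets.

Three cases are not covered. We do not know the smallest number of states for which the results hold; the case study in [16] uses three. Our adversary can remove all nominal probability from the non-dominant states, so the proof does not apply when $\Delta$ is smaller than every nominal transition probability. Finally, we make no hardness claim for the nominal model with an active risk constraint.
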